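# Procurement Auctions for Cooperative Production with Arbitrary Synergies: Bulow-Klemperer Meet Crémer-McLean

Claude

*Autonomous unpublished manuscript*

## Abstract

A coalition makes a virtual product from $n$ inputs whose suppliers privately know their costs and capacities. Cong et al. (2020) showed that a VCG auction, paired with a Crémer-McLean mechanism for consumers, can be truthful, efficient, individually rational and weakly budget balanced. Their structural assumptions, however, force the valuation to be additive. We allow every continuous valuation of scalar inputs. For single-crossing costs, we find the exact condition under which some mechanism attains the four objectives. It is strictly weaker than the condition for their auction.

Our main result applies even when this condition fails. Suppose that costs are linear, that capacities and unit costs are independent with known distributions, that unit costs have continuous positive densities, and that consumers' types are suitably correlated. Let $\lceil\ln n\rceil+4$ identically distributed candidates compete for each input, with at most one hired. Then some auction achieves at least the expected first-best surplus of the market with one candidate per input. It is dominant-strategy truthful and ex-post individually rational for producers, and its transfers, including those of consumers, sum to zero ex post. The threshold $\ln n$ is sharp: with $(1-\varepsilon)\ln n$ candidates, even Bayesian mechanisms can be limited to a fraction $n^{-\varepsilon+o(1)}$ of that surplus.

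## 1 Introduction

Federated learning and crowd computing are attractive because inputs can be worth more together than apart. The same feature makes them hard to finance. If several producers are each indispensable, each can claim much of the surplus as an information rent, and the claims can exceed what the product earns.

Cong et al. (2020) model this problem with private costs and capacities. Their Theorem 2 says when their auction, PVCG, is truthful, efficient, individually rational and weakly budget balanced. They verify its condition for valuations that are super additive and have decreasing cross marginal returns. As Section 3 explains, these two properties together leave only additive valuations. Their corollary therefore does not reach production with synergies.

We remove both assumptions, for scalar inputs. Our contributions are as follows.

1. **The exact condition (Theorem 2).** For single-crossing costs, we characterize when any mechanism attains the four objectives. Private capacities need earn no rent, so the condition is strictly weaker than the one for PVCG.
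2. **Arbitrary synergies (Theorem 3, the main result).** Take linear costs, independent capacities and unit costs, continuous positive cost densities, and Crémer-McLean consumers. Then $\lceil\ln n\rceil+4$ candidates per input suffice to match the original first best with an exactly balanced budget. This number depends on neither the valuation nor the distributions. The extra candidates add only competition, since at most one per input is hired.
3. **A matching lower bound (Theorem 4).** In the same setting, $\ln n-3\ln\ln n-O(1)$ candidates can be necessary, even for Bayesian mechanisms.
4. **An ex-post supply-side budget (Theorem 5).** Under the same assumptions on producers' distributions, and for all single-crossing costs, $\lceil\ln(n/\varepsilon)\rceil+2$ candidates allow payments that never exceed the value produced. The expected loss is at most $\varepsilon$ times the largest possible surplus.

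The surplus guarantee of Theorem 3 is in expectation and refers to the original market. In that theorem, the value produced covers producers' payments in expectation, and consumers absorb the fluctuations. Consumers have Bayesian incentives and interim participation, as they do in Cong et al. The auctions of Theorems 3 and 5 use the prior.

## 2 Related Works

Deng et al. (2024, Proposition 4.1) prove that VCG procurement runs no deficit for submodular valuations. With complements, efficiency is generally impossible (Myerson and Satterthwaite 1983), and almost all surplus can be lost in large groups (Mailath and Postlewaite 1990). Theorem 2 combines the envelope argument for efficient mechanisms (Holmström 1979; Williams 1999) with the form of payments that Iyengar and Kumar (2008) use for capacitated suppliers.

Comparing a larger market with a benchmark in a smaller one goes back to Bulow and Klemperer (1996). Hartline and Roughgarden (2009) do so by duplicating each bidder. The closest results to ours match first-best gains from trade in double auctions (Babaioff, Goldner and Gonczarowski 2020; Cai et al. 2024). Those mechanisms need no prior, but the goods are identical and the buyers' distribution must dominate the sellers'. We know of no earlier distribution-independent bound for arbitrary complementarities.

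Without extra agents, Deng et al. (2022) obtain a constant fraction of the first best in bilateral trade, and Liu et al. (2026) show that the optimal fraction is $1/2$. Extensions cover matching markets (Bei et al. 2026; Liu, Qin and Wang 2026) and multidimensional markets (Bergemann et al. 2026).

Several of our tools appear in that literature. Lagrangian virtual costs and ironing are classical (Myerson 1981; Myerson and Satterthwaite 1983). Lemma 1(i) is a version of the regular replacement prior of Liu et al. (2026, Lemma 4.5). Bei et al. use random contractions of ranks, and Bergemann et al. combine Jensen's inequality with a density comparison. Applied directly here, these tools lose a factor that is unbounded in the Lagrange multiplier. Our new step is to let only one input at a time undergo a deep contraction, and to charge its effect to the marginal value of one more candidate.

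## 3 Game Settings

There are $n\ge2$ *roles* and $m$ consumers. Role $i$ supplies a quantity $x_i\ge0$. Consumer $j$ has a type $\theta_j$ in a finite set and values the product at $v_j(x,\theta_j)$. We write $V(x,\theta)=\sum_jv_j(x,\theta_j)$.

Each role has $k$ candidate producers, of whom at most one supplies a positive quantity. The case $k=1$ is the game of Cong et al. with scalar inputs. A candidate for role $i$ privately knows a capacity $a$ in a bounded set $A_i\subset[0,\infty)$ and a cost type $\gamma\in[\gamma_i^-,\gamma_i^+]\subset[0,\infty)$. Supplying $x\le a$ for a payment $p$ gives it utility $p-c_i(x,\gamma)$. A candidate that is assigned more than its capacity defaults and is paid nothing, so its utility is at most zero.

**Assumption 1 (Continuity and single crossing).** Each $v_j$ is continuous in $x$, with $v_j(0,\theta_j)=0$. Each $c_i$ is nonnegative and continuously differentiable, $c_i(0,\gamma)=0$, and $\partial_\gamma c_i$ is nondecreasing in $x$.

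Thus $c_i(x,\gamma')-c_i(x,\gamma)$ is nonnegative and nondecreasing in $x$ whenever $\gamma'\ge\gamma$. Costs are *linear* if $c_i(x,\gamma)=\gamma x$.

**Assumption 2 (Correlated and identifiable consumers).** The profile $\theta$ is independent of the producers' types. Its prior $\pi$ has full support and satisfies two conditions.

- *Crémer-McLean (1988):* no belief $\pi(\cdot\mid\theta_j)$ is a convex combination of the beliefs of consumer $j$'s other types.
- *Identifiability:* for each distribution $\pi'\ne\pi$, there are $j$ and $\theta_j$ with $\pi'(\theta_j)>0$ such that $\pi'(\cdot\mid\theta_j)$ is not a convex combination of consumer $j$'s beliefs under $\pi$.

**Assumption 3 (Independent candidates).** All capacities, all cost types and the profile $\theta$ are mutually independent. Candidates for the same role are identically distributed. The cost distribution $F_i$ has a continuous positive density on $[\gamma_i^-,\gamma_i^+]$.

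Under Assumption 3, we call $u=F_i(\gamma)$ a candidate's *rank* and put $q_i=F_i^{-1}$. Ranks are uniform on $[0,1]$. We do not assume that virtual costs are monotone.

The benchmark always refers to one candidate per role:
$$S^*(a,\gamma,\theta)=\max_{0\le x\le a}\Big\{V(x,\theta)-\sum_ic_i(x_i,\gamma_i)\Big\},\qquad \mathrm{FB}=\mathbb E\,S^*.$$

A supply-side mechanism is *truthful* if honest reporting is a dominant strategy for every producer. It is *individually rational* (IR) if an honest producer never has negative utility. For $k=1$, it is *efficient* if it attains $S^*$. These properties are required on the whole product type space and for every realization of the mechanism's randomness.

The supply-side budget constraint of Cong et al. is
$$\text{total payment to producers}\ \le\ V(x,\theta).\tag{1}$$
We say that a mechanism can be *exactly balanced* if there are consumer charges with three properties: they always sum to the producers' total payment, honest reporting by consumers is a Bayesian equilibrium, and every consumer type has nonnegative expected utility. On the demand side we use the following result, on which Cong et al. also rely.

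**Theorem 1 (Kosenok and Severinov 2008).** *Let $\pi$ be as in Assumption 2. Let $d$ be a decision rule, and let consumer $j$ have utility $w_j(d,\theta_j)$ plus its transfer. If $\mathbb E\sum_jw_j(d(\theta),\theta_j)\ge0$, then there are transfers $z_j(\theta)$ with $\sum_jz_j\equiv0$ under which honest reporting is a Bayesian equilibrium and every type has nonnegative expected utility.*

In our notation, Theorem 2 of Cong et al. says that PVCG can satisfy IR and (1) on the support of the prior exactly when, on that support,
$$\sum_i\Big[S^*(a,\gamma,\theta)-S^*\big((\min A_i,a_{-i}),(\gamma_i^+,\gamma_{-i}),\theta\big)\Big]\le S^*(a,\gamma,\theta).\tag{2}$$

To see what their sufficient assumptions permit, suppress $\theta$, let $e_i$ be the $i$th unit vector, and put $x^{\le i}=(x_1,\dots,x_i,0,\dots,0)$. Decreasing cross marginal returns gives
$$V(x)-V(0,x_{-i})\ \le\ V(x^{\le i})-V(x^{\le i-1})\ \le\ V(x_ie_i).\tag{3}$$
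Summing the second inequality yields $V(x)\le\sum_iV(x_ie_i)$. Since they identify an absent producer with a zero input, super additivity is the reverse inequality. Hence $V$ is additive.

## 4 The Procurement Auction

In this section costs are linear and Assumptions 1 and 3 hold. We define a *score auction* for each $\lambda\in[0,1]$. The final mechanism draws $\lambda$ from a two-point distribution before bidding starts.

### Step 1. Participants report their types

Each candidate reports a pair $(\hat a,\hat\gamma)$ from its type space. The consumers report $\hat\theta$.

### Step 2. The coordinator scores the bids and selects a plan

For each role, define
$$\Psi_i(u)=(1-\lambda)\int_0^uq_i(s)\,ds+\lambda u\,q_i(u),\qquad\text{so that}\qquad\Psi_i'(u)=q_i(u)+\lambda u\,q_i'(u).$$
Let $\overline\Psi_i$ be the greatest convex minorant of $\Psi_i$ on $[0,1]$. It agrees with $\Psi_i$ at both endpoints and is affine on each component of $\{\overline\Psi_i<\Psi_i\}$. Its derivative $\psi_i$ is bounded, continuous and nondecreasing.

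Candidate $l$ for role $i$ receives the score $y_{il}=\psi_i(F_i(\hat\gamma_{il}))$. The coordinator chooses quantities $0\le x_{il}\le\hat a_{il}$, at most one of them positive in each role, to maximize
$$V(x,\hat\theta)-\sum_{i,l}y_{il}x_{il},\qquad x_i=\sum_lx_{il}.\tag{4}$$
The maximizers form a nonempty compact set, and the lexicographically smallest one is selected.

### Step 3. The selected candidates deliver

Each candidate supplies its assigned quantity or defaults.

### Step 4. The coordinator settles the accounts

Fix the other reports, and let $X(\hat a,\hat\gamma)$ be the assignment of a candidate for role $i$. On delivery it receives
$$\hat\gamma\,X(\hat a,\hat\gamma)+\int_{\hat\gamma}^{\gamma_i^+}X(\hat a,s)\,ds.\tag{5}$$
The consumers are charged as in Proposition 1 below, applied to the lottery as a whole.

## 5 Theoretical Analyses

The analysis has three parts.

1. Proposition 1 and Theorem 2 settle the budget question in the original market.
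2. Propositions 2 and 3 give the basic properties of score auctions, and Theorem 3 bounds the competition they need.
3. Theorem 4 shows that no mechanism can do with substantially less.

**Proposition 1 (Condition for exact balance).** *Under Assumptions 1 and 2, a truthful supply-side mechanism with integrable total payment $p$ can be exactly balanced if and only if $\mathbb E[V-p]\ge0$.*

*Proof.* Under exact balance, the consumers' expected utilities sum to $\mathbb E[V-p]$. This proves necessity.

For sufficiency, treat the reported profile $\hat\theta$ as the decision, and let
$$w_j(\hat\theta,\theta_j)=\mathbb E\big[v_j(x,\theta_j)-p/m\big].$$
Here the mechanism is run at $\hat\theta$, and the expectation is over its randomness and the producers' types. Theorem 1 supplies transfers $z_j$. Charge consumer $j$ the amount $p/m-z_j(\hat\theta)$. These charges sum to $p$. Since $\theta$ is independent of the producers' types, the consumers face exactly the game of Theorem 1. ∎

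For the original market, define
$$r_i(a,\gamma,\theta)=S^*(a,\gamma,\theta)-S^*\big(a,(\gamma_i^+,\gamma_{-i}),\theta\big)\ \ge0.$$
Unlike the terms of (2), this quantity leaves the capacity unchanged.

**Theorem 2 (Exact condition for the four objectives).** *Let $k=1$ and let Assumption 1 hold.*

*(a) A truthful, efficient, IR mechanism satisfying (1) on a given set of profiles exists if and only if $\sum_ir_i\le S^*$ on that set.*

*(b) Under Assumption 2, a truthful, efficient, IR mechanism that can be exactly balanced exists if and only if $\mathbb E\sum_ir_i\le\mathrm{FB}$.*

*Proof.* An efficient mechanism pays $V-S^*$ plus the sum of the producers' utilities. We show that producer $i$ must receive utility at least $r_i$, and that one mechanism attains all these bounds together. Part (a) then follows directly, and part (b) follows from Proposition 1. Fix the other reports and omit them from the notation.

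*Lower bound.* Fix the capacity $a$ and any randomness. Let $x_i(\gamma)$ and $U(\gamma)$ be the assignment and utility of the honest type $(a,\gamma)$. No report $(a,\hat\gamma)$ causes a default. By the envelope theorem (Milgrom and Segal 2002), both $U(\gamma)$ and $S^*(a,\gamma)$ are Lipschitz in $\gamma$, with derivative $-\partial_\gamma c_i(x_i(\gamma),\gamma)$ almost everywhere. Hence $U(\gamma)=U(\gamma_i^+)+r_i(a,\gamma)\ge r_i(a,\gamma)$.

*Monotonicity in capacity.* Let $a'\le a$. Choose $x'$ optimal at $(a',\gamma)$ and $x$ optimal at $(a,\gamma_i^+)$. If $x_i\le a'$, then $S^*(a,\gamma_i^+)=S^*(a',\gamma_i^+)$, and so $r_i(a',\gamma)\le r_i(a,\gamma)$. Otherwise $x_i>x_i'$, and single crossing gives the same conclusion:
$$r_i(a',\gamma)\le c_i(x_i',\gamma_i^+)-c_i(x_i',\gamma)\le c_i(x_i,\gamma_i^+)-c_i(x_i,\gamma)\le r_i(a,\gamma).$$

*Attainment.* Select the lexicographically smallest efficient plan $x$ for the reports, and pay $c_i(x_i,\hat\gamma)+r_i(\hat a,\hat\gamma)$. Honesty earns $r_i(a,\gamma)\ge0$, so defaulting does not help. Any report that avoids default has $x_i\le a':=\min(a,\hat a)$. Its utility is the surplus of $x$, evaluated at the true $\gamma$, minus $S^*(\hat a,\gamma_i^+)$. This is at most
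$$S^*(a',\gamma)-S^*(a',\gamma_i^+)=r_i(a',\gamma)\le r_i(a,\gamma).\qquad∎$$

Condition (2) implies the condition in (a), because $S^*$ is nondecreasing in capacity. Decreasing cross marginal returns also implies it. Indeed, at an efficient $x$ we have $r_i\le V(x)-V(0,x_{-i})-c_i(x_i,\gamma_i)$, and we can sum the first inequality of (3).

The improvement over (2) is strict. Take $V=n\prod_ix_i$, linear costs, $a_i\in[1,2]$ and $\gamma_i\in[0,1]$. The surplus is affine in each $x_i$, and $n\prod_ia_i\ge\sum_ia_i$, so $x=a$ is efficient. Then $r_i=(1-\gamma_i)a_i$, and the condition in (a) holds everywhere. At $a_i\equiv2$ and $\gamma_i\equiv0$, however, each term of (2) equals $n2^{n-1}+1$, while $S^*=n2^n$. So (2) fails.

We now turn to competition. From here through the proof of Theorem 3, costs are linear and Assumptions 1 and 3 hold.

**Proposition 2 (Incentives).** *Every score auction is truthful and IR.*

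*Proof.* Fix the other reports. Equal scores give the same plan. For scores $y<y'$ with assignments $X$ and $X'$, adding the two optimality inequalities gives $(y'-y)(X-X')\ge0$. Thus $X(a,\cdot)$ is nonincreasing.

If a capacity is lowered and the selected plan stays feasible, that plan is still the lexicographically smallest maximizer. Therefore
$$X(\hat a,s)\le a\le\hat a\quad\Longrightarrow\quad X(a,s)=X(\hat a,s).\tag{6}$$
In particular, $X$ is nondecreasing in capacity.

The honest type $(a,\gamma)$ earns $\int_\gamma^{\gamma_i^+}X(a,s)\,ds\ge0$, so defaulting does not help. If $\hat a>a$ and there is no default, then (6) applies to all $s\ge\hat\gamma$, and the report is equivalent to $(a,\hat\gamma)$. We may thus assume $\hat a\le a$. By the two monotonicity properties, the utility is then
$$(\hat\gamma-\gamma)X(\hat a,\hat\gamma)+\int_{\hat\gamma}^{\gamma_i^+}X(\hat a,s)\,ds\le\int_\gamma^{\gamma_i^+}X(\hat a,s)\,ds\le\int_\gamma^{\gamma_i^+}X(a,s)\,ds.\qquad∎$$

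An *offer* is a pair $(a,y)$ of a capacity and a real score. A *pool* $P$ lists finitely many offers for each role. Let $W(P)\ge0$ be the maximum of (4) for that pool, with $\theta$ suppressed. It is convex and nonincreasing in the scores. With one offer per role we write $W(a,y)$. Functions of ranks act coordinatewise, so $\mathrm{FB}=\mathbb E\,W(a,q(u))$.

A *standard offer* for role $i$ is $(a,\psi_i(u))$, where $a$ has the role's capacity distribution and $u$ is an independent uniform rank. Let $G_b$ be the expectation of $W$ when every role has $b$ independent standard offers. It depends on $\lambda$ and is nondecreasing in $b$. Finally, let $S_\lambda$ be the expected surplus of the score auction, and let $R_\lambda$ be the producers' expected total utility in it.

**Proposition 3 (Virtual surplus).** $S_\lambda-\lambda R_\lambda=G_k$.

*Proof.* Condition on everything except one candidate's rank, and let $\chi(u)$ be its assignment. By (5) and Fubini's theorem, its expected utility is $\int_0^1u\,q_i'(u)\chi(u)\,du$. Its expected cost plus $\lambda$ times its expected utility is therefore $\int_0^1\Psi_i'\chi$. The function $\chi$ is monotone and is constant on each component of $\{\overline\Psi_i<\Psi_i\}$. Integration by parts gives
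$$\int_0^1(\Psi_i'-\psi_i)\chi\,du=-\int_0^1(\Psi_i-\overline\Psi_i)\,d\chi=0.$$
Summing over candidates shows that $S_\lambda-\lambda R_\lambda$ is the expected maximum of (4). ∎

**Theorem 3 (Logarithmic competition suffices).** *Let costs be linear, let Assumptions 1–3 hold, and let $k\ge\lceil\ln n\rceil+4$. There is a truthful, IR mechanism that can be exactly balanced and has expected surplus at least $\mathrm{FB}$. If $\mathrm{FB}>0$, it can be taken to be a lottery over at most two score auctions.*

The proof uses three lemmas. The first replaces costs by averages of scores. Define the nondecreasing function
$$\tilde q_i(u)=\int_0^1\psi_i(us^\lambda)\,ds.$$

**Lemma 1.** *Omit the role index, and let $h:\mathbb R\to\mathbb R$ be convex and nonincreasing.*

*(i) $\int_0^1h(q)\le\int_0^1h(\tilde q)$.*

*(ii) If $h\ge0$, then $(1-\lambda)\int_0^1h(\tilde q)\le\int_0^1h(\psi)$.*

*(iii) For $0<\delta<1$, we have $\tilde q(u)\ge\int_\delta^1\psi(us)\,ds+\delta\,\tilde q(\delta u)$.*

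*Proof.* (i) Let $Q$ and $\tilde Q$ be the integrals of $q$ and $\tilde q$ from $0$. The derivative of $s^{1-\lambda}Q(us^\lambda)$ in $s$ is $s^{-\lambda}\Psi(us^\lambda)$, and $s^{1-\lambda}Q(us^\lambda)\to0$ as $s\to0$. Hence
$$Q(u)=\int_0^1s^{-\lambda}\Psi(us^\lambda)\,ds\ \ge\ \int_0^1s^{-\lambda}\overline\Psi(us^\lambda)\,ds=\tilde Q(u).$$
The function $w(u)=-h'_+(q(u))$ is bounded, nonnegative and nonincreasing. Convexity and integration by parts give
$$\int_0^1\big[h(\tilde q)-h(q)\big]\ge\int_0^1w\,(q-\tilde q)=w(1)(Q-\tilde Q)(1)-\int_0^1(Q-\tilde Q)\,dw\ge0.$$

(ii) The case $\lambda=1$ is trivial. For $\lambda<1$, Jensen's inequality and $h\ge0$ give
$$\int_0^1h(\tilde q)\le\int_0^1s^{-\lambda}\int_0^{s^\lambda}h(\psi(t))\,dt\,ds\le\frac1{1-\lambda}\int_0^1h(\psi).$$

(iii) Split the defining integral at $\delta$. On $[\delta,1]$, use $\psi(us^\lambda)\ge\psi(us)$. The integral over $[0,\delta]$ equals $\delta\tilde q(\delta^\lambda u)$, which is at least $\delta\tilde q(\delta u)$. ∎

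The second lemma shows that a few candidates can imitate a contracted rank.

**Lemma 2.** *Consider a random pool whose roles are independent of one another and of $\theta$. Suppose role $i$ has the single offer $(a,\psi_i(\xi))$, where $a$ has the role's capacity distribution and is independent of $\xi$. Replacing this offer by $b$ independent standard offers does not decrease $\mathbb E\,W$ in either of these cases:*

*(i) $\xi=u\sqrt s$ and $b\ge2$;*

*(ii) $\xi=u\sigma$ and $b\ge\ln n+2$.*

*Here $u,s$ are uniform on $[0,1]$, $\sigma$ is uniform on $[1/n,1]$, and all three are independent.*

*Proof.* Among $b$ standard offers, keep only the one of lowest rank. Its capacity has the role's distribution and is independent of its rank. The rank exceeds $t$ with probability $(1-t)^b$. By monotonicity, it suffices to prove that $D(t):=\Pr(\xi>t)\ge(1-t)^b$.

In case (i), $D(t)=\int_{t^2}^1(1-t/\sqrt s)\,ds=(1-t)^2$.

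In case (ii), put $\delta=1/n$ and $\kappa=\ln n/(1-\delta)\ge1$. Then
$$D(t)=1-\kappa t\quad(t\le\delta),\qquad D(t)=\frac{1-t+t\ln t}{1-\delta}\quad(t\ge\delta).$$
This function is positive and continuously differentiable on $[0,1)$. We bound $J(t)=-(1-t)D'(t)/D(t)$. For $t=e^{-r}\in[\delta,1)$,
$$J(t)=\frac{r(1-t)}{1-t-rt}\le r+2\le b,$$
because $(r+2)(1-t-rt)-r(1-t)=2-e^{-r}(2+2r+r^2)\ge0$. On $[0,\delta]$, the function $J(t)=\kappa(1-t)/(1-\kappa t)$ is nondecreasing, so it is at most $J(\delta)\le b$. Integrating $(\ln D)'\ge-b/(1-t)$ from $0$ proves the claim. ∎

The third lemma is the central estimate.

**Lemma 3.** *If $\mathrm{FB}>0$ and $k\ge\lceil\ln n\rceil+4$, then $G_k>(1-\lambda)\mathrm{FB}$ for every $\lambda\in[0,1]$.*

*Proof.* Apply Lemma 1(i) to one role at a time, and then apply Jensen's inequality. With independent uniform $u_i$ and $s_i$, we get
$$\mathrm{FB}\le\mathbb E\,W(a,\tilde q(u))\le\mathbb E\,W\big(a,(\psi_i(u_is_i^\lambda))_i\big).\tag{7}$$

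*Case $\lambda=0$.* Here $\psi_i=q_i$, which is strictly increasing. The lowest of $k$ ranks is distributed as $1-(1-u_i)^{1/k}$, which is almost surely smaller than $u_i$. Strictly lowering all costs strictly raises $W$ whenever $W>0$. Hence $G_k>\mathrm{FB}$.

*Case $0<\lambda\le1/2$.* Since $s^\lambda\ge\sqrt s$, inequality (7) and Lemma 2(i) give $G_k\ge G_2\ge\mathrm{FB}>(1-\lambda)\mathrm{FB}$.

*Case $\lambda=1$.* If $G_1=0$, then $W(a,\psi(u))=0$ almost surely. The vector $(u_is_i)_i$ has a density, so (7) would give $\mathrm{FB}=0$. Hence $G_k\ge G_1>0$.

*Case $1/2<\lambda<1$.* Put $\beta=1-\lambda$ and $b=\lceil\ln n\rceil+2$. With independent $\sigma_i$ uniform on $[1/n,1]$, let
$$y_i=\psi_i(u_i\sigma_i),\qquad z_i=\tilde q_i(u_i/n).$$
Lemma 1(iii) with $\delta=1/n$ gives the coordinatewise inequality
$$\tilde q(u)\ \ge\ \mathbb E_\sigma\Big[\Big(1-\frac1n\Big)y+\frac1nz\Big]=\mathbb E_\sigma\Big[\frac1n\sum_i(z_i,y_{-i})\Big].$$
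In each vector on the right, only one role uses its score $z_i$. By (7), monotonicity and convexity,
$$\mathrm{FB}\le\frac1n\sum_i\mathbb E\,W\big(a,(z_i,y_{-i})\big).\tag{8}$$

For $\tau\in[0,2]$, draw a fresh pool $P^\tau$ as follows. Every role has $b+\lfloor\tau\rfloor$ standard offers. It also has one optional standard offer, present independently with probability $\tau-\lfloor\tau\rfloor$. The function $g(\tau)=\mathbb E\,W(P^\tau)$ is nonnegative, nondecreasing, continuous and piecewise polynomial. Also $g(2)=G_{b+2}\le G_k$.

Fix a noninteger $\tau$. Write $(o,P_{-i})$ for the pool $P$ with role $i$'s offers replaced by the single offer $o$. Adding $o$ to role $i$ of $P$ raises $W$ by $\big(W(o,P_{-i})-W(P)\big)^+$. With a capacity $a_i$ independent of the pool, define
$$h_i(t)=\mathbb E\Big(W\big((a_i,t),P^\tau_{-i}\big)-W(P^\tau)\Big)^+.$$
This function is nonnegative, convex and nonincreasing.

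In the $i$th term of (8), apply Lemma 2(ii) to every role other than $i$, and then add the remaining offers of $P^\tau_{-i}$. That term is at most
$$\mathbb E\,W\big((a_i,z_i),P^\tau_{-i}\big)\le g(\tau)+n\int_0^{1/n}h_i(\tilde q_i)\le g(\tau)+\frac n\beta\int_0^1h_i(\psi_i),\tag{9}$$
where the last step uses $h_i\ge0$ and Lemma 1(ii).

The expectation of $W$ is affine in each role's presence probability. So $g'(\tau)$ is the sum, over roles, of the expected gain from adding that role's optional offer to the pool without it. The gain from adding an offer can only fall if the same role already has more offers. Therefore
$$g'(\tau)\ge\sum_i\int_0^1h_i(\psi_i).\tag{10}$$

Combining (8)–(10) yields $\beta\,\mathrm{FB}\le\beta g(\tau)+g'(\tau)$. Integrating over $[0,2]$ gives
$$2\beta\,\mathrm{FB}\le(1+2\beta)G_k.$$
Since $0<\beta<1/2$, it follows that $G_k>\beta\,\mathrm{FB}$. ∎

*Proof of Theorem 3.* If $\mathrm{FB}=0$, produce nothing and pay nothing. Otherwise, define the affine functions
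$$\Phi_\lambda(\mu)=S_\lambda-\mu R_\lambda-(1-\mu)\mathrm{FB},\qquad\mu\in[0,1].$$
Here $\Phi_\lambda(0)$ is the expected surplus in excess of $\mathrm{FB}$, and $\Phi_\lambda(1)$ is the expected value minus the expected payment. By Propositions 1 and 2, it suffices to find a convex combination of at most two of these functions that is nonnegative at both endpoints.

Proposition 3 and Lemma 3 give $\Phi_\lambda(\lambda)>0$ for every $\lambda$. If some $\Phi_\lambda$ is nonnegative at both endpoints, we are done. Otherwise every $\Phi_\lambda$ has nonzero slope, $\Phi_0$ is decreasing, and $\Phi_1$ is increasing.

Let $O_-$ be the set of points where some decreasing $\Phi_\lambda$ is positive, and define $O_+$ in the same way for the increasing ones. These sets are nonempty and open in $[0,1]$, and they cover it. By connectedness they share a point. Take a decreasing and an increasing function that are positive at that point, and mix them so that the slope is zero. The mixture is a positive constant. ∎

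The next result shows that the logarithm, including its leading constant, cannot be improved.

**Theorem 4 (Logarithmic competition is necessary).** *For all $n\ge2$ and $k\ge1$, there is a market with linear costs, unit capacities and $V=K\prod_ix_i$ for some $K>0$, satisfying Assumptions 1 and 3 and $\mathrm{FB}>0$, with the following property. Every mechanism that is Bayesian truthful, is interim individually rational for all participants, and has no expected deficit has expected surplus at most*
$$\frac{(k+3)^3e^{k+3}}{4n}\,\mathrm{FB}.$$

The valuation does not depend on $\theta$, so the consumers' prior can be chosen to satisfy Assumption 2.

*Proof.* We use costs of the familiar equal-revenue shape. Put
$$L=k+3,\qquad H=e^L-1,\qquad T=n(L-1),\qquad K=nH-T>0.$$
Every role has the cost quantile $q(u)=H-z(u)$, where $z(u)=H/(1+Hu)$. Direct calculation gives
$$0<z\le H,\qquad\mathbb E\,z=L,\qquad\mathbb E\,z^2\le H,\qquad uq'(u)=z-z^2/H.$$
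Always producing $x=(1,\dots,1)$ shows that $\mathrm{FB}\ge nL-T=n$.

Consider any mechanism as in the statement. Let $S$ be its expected surplus and $R$ the producers' expected total utility. Consumers' participation and the absence of a deficit give $R\le S$. By the envelope formula and interim participation, a candidate with interim assignment $\chi(u)$ has expected utility at least $\int_0^1uq'(u)\chi(u)\,du$. Taking $\lambda=1-L^{-2}$, we obtain
$$L^{-2}S\le S-\lambda R\le\mathbb E\Big[K\prod_ix_i-\sum_{i,l}(H-Y_{il})x_{il}\Big],$$
where $Y_{il}=(1-\lambda)z(u_{il})+\lambda z(u_{il})^2/H$.

These variables are independent and satisfy $0\le Y_{il}\le z(u_{il})\le H$. Once a candidate is fixed in each role, the expression in brackets is affine in each quantity, so it is maximized at a vertex of $[0,1]^n$. Only the all-ones vertex can give a positive value. The expression is therefore at most $(Y-T)^+$, where $Y=\sum_{i,l}Y_{il}$. Moreover,
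$$\mathbb E\,Y\le nk(1+1/L)\le T-n,\qquad\operatorname{Var}Y\le nkH.$$
Since $(t-n)^+\le t^2/(4n)$ for all real $t$,
$$L^{-2}S\le\mathbb E(Y-\mathbb EY-n)^+\le kH/4.$$
Thus $S\le L^3e^L/4$. Together with $\mathrm{FB}\ge n$, this proves the claim. ∎

**Corollary 1.** *Consider all $n$-role markets with linear costs that satisfy Assumptions 1–3. The least $k$ that always permits a truthful, IR, exactly balanced mechanism with expected surplus at least $\mathrm{FB}$ lies between $\ln n-3\ln\ln n-O(1)$ and $\lceil\ln n\rceil+4$. For fixed $\varepsilon\in(0,1)$ and $k\le(1-\varepsilon)\ln n$, the guaranteed fraction of $\mathrm{FB}$ is at most $n^{-\varepsilon+o(1)}$.*

*Proof.* The upper bound is Theorem 3. By Theorem 4, matching $\mathrm{FB}$ requires $(k+3)^3e^{k+3}\ge4n$, which gives the lower bound. Substituting $k\le(1-\varepsilon)\ln n$ in Theorem 4 gives the last claim. ∎

## 6 Keeping the Supply-Side Budget Ex Post

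A coordinator may want (1) to hold in every outcome. This is possible with a small additive loss, and costs need not be linear. We combine a second-price rule with prices that are random on a logarithmic scale, a standard device in pricing (see Balcan, Blum and Mansour 2008). Let $S_{\max}$ be the supremum of $S^*$ over all type profiles.

**Theorem 5.** *Let Assumptions 1 and 3 hold, let $0<\varepsilon<1$, and let $k\ge\lceil\ln(n/\varepsilon)\rceil+2$. There is a truthful, IR supply-side mechanism that always satisfies (1) and has expected surplus at least $\mathrm{FB}-\varepsilon S_{\max}$. Under Assumption 2, it can also be exactly balanced.*

*Proof.* Select a winner in each role as follows.

- Candidate $l\le k-2$ receives an independent random threshold with density $1/t$ on $I_l=[e^{-l},e^{1-l}]$. It qualifies if its reported rank is at most its threshold.
- Of the last two candidates, the one with the lower reported rank qualifies. Its threshold is the other's reported rank.
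- The qualified candidate with the lowest threshold wins. All ties are broken by index.

Let $\rho_i$ be the winner's threshold, and put $\gamma_i^\circ=q_i(\rho_i)$. Subject to the winners' reported capacities, choose the lexicographically smallest maximizer of $V(x,\hat\theta)-\sum_ic_i(x_i,\gamma_i^\circ)$. Pay winner $i$ the amount $c_i(x_i,\gamma_i^\circ)$, and pay the others nothing. Since $x=0$ is feasible, (1) holds.

*Incentives.* A candidate cannot affect its own threshold. Provided it qualifies, its cost report affects neither whether it wins nor its assignment. A winner that delivers earns $c_i(x_i,\gamma_i^\circ)-c_i(x_i,\gamma)$. If $\gamma\ge\gamma_i^\circ$, this is nonpositive. If $\gamma\le\gamma_i^\circ$, it is nonnegative and nondecreasing in $x_i$. The argument for (6) shows that the true capacity yields the largest deliverable assignment. The mechanism is therefore truthful and IR.

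*Surplus.* Put $\eta=e^{-(k-2)}\le\varepsilon/n$. Candidate $l\le k-2$ qualifies with a threshold at most $t$ with probability $|I_l\cap[0,t]|$. These lengths sum to at least $t-\eta$. Using $1+t\le e^t$,
$$\Pr(\rho_i>t)=(1-t^2)\prod_{l\le k-2}\big(1-|I_l\cap[0,t]|\big)\le(1-t^2)e^{\eta-t}\le e^\eta(1-t).$$
So $\rho_i$ is stochastically no larger than a uniform rank conditioned to be at least $1-e^{-\eta}$.

Winners are selected without regard to capacity. Their capacities therefore keep the original distributions and are independent of the thresholds. In the original market, let $E$ be the event that all $n$ ranks are at least $1-e^{-\eta}$. Then $\Pr(E)=e^{-n\eta}\ge1-\varepsilon$. Payments cover true costs, so the expected surplus is at least
$$\mathbb E\,S^*(a,\gamma^\circ,\theta)\ \ge\ \mathbb E[S^*\mid E]\ \ge\ \mathbb E[S^*\mathbf 1_E]\ \ge\ \mathrm{FB}-\varepsilon S_{\max}.$$
The last claim of the theorem follows from Proposition 1. ∎

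## 7 Conclusions and Future Work

For scalar inputs and single-crossing costs, we determined exactly when cooperative production admits the four objectives of Cong et al. With linear costs and Assumptions 1–3, we showed that $(1+o(1))\ln n$ candidates per input are necessary and sufficient, in the worst case over valuations and distributions, to recover the original first-best surplus without a subsidy.

Our proofs leave several questions open. The two bounds differ by $O(\ln\ln n)$. Theorem 3 does not cover vector capacities, nonlinear costs, or correlation between a candidate's capacity and cost. We also have not addressed computation: like PVCG, our auctions solve an exact optimization problem over production plans.
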